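# A SHORT PROOF OF THE CUBIC REGRET LAW FOR LINEAR NOISE RANKING VIA LEAVE-ONE-OUT INTEGRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best of $K$ Gaussian proposals can be sought by evaluating a reward on each one, or by comparing their inner products with one gradient. Anonymous (2027) showed that at noise scale $\sigma$ the second rule loses $\kappa\sigma^3+o(\sigma^3)$ in expected reward, with an explicit constant $\kappa$. We give a short proof of this theorem at full strength. We hold $K-1$ proposals fixed and integrate over the margin by which the last one beats them. This writes the expected regret exactly as $\sigma^3$ times an integral, whose limit follows from one application of dominated convergence. The argument needs no order-statistic density, near-tie estimate or truncation. It also covers perturbed ranking directions, and rewards of polynomial growth that have a second-order expansion only at the transition mean.

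## 1 INTRODUCTION

A diffusion sampler can be guided by drawing several proposals for its next state and keeping the most promising one (Li et al., 2025). Each proposal then costs a neural evaluation. Linear noise ranking (LNR; Anonymous, 2027) replaces these evaluations by inner products with one reward gradient. The main theorem of that paper, its Theorem 4.1, determines the expected loss from this replacement to leading order.

The exponent is easy to guess. The linear rule errs when the leading scores are within about $\sigma$ of each other, and such an error costs about $\sigma^2$. The original proof makes this precise with five lemmas and a six-step proposition. It sorts the candidates and estimates four exceptional regions separately: large noise vectors, three nearly tied scores, a large gap between the top two scores, and a large coefficient in the Taylor error.

We show that none of these regions has to be removed. By symmetry, the linear winner may be taken to be the last candidate. Its score can then be integrated against the ordinary Gaussian density, while the other candidates stay unsorted inside a maximum. After rescaling, all but one of the terms in that maximum tend to $-\infty$, so the runner-up emerges as a pointwise limit. The Gaussian density of the winning score absorbs the growth of the Taylor remainder, so a single bound holds on the whole domain.

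We first fix the selection model, then state the theorem and the integration formula behind it, and finally record an extension. The proofs use only Taylor's theorem, Fubini's theorem, dominated convergence and elementary properties of Gaussian vectors.

## 2 Related work

**Noise selection.** SVDD (Li et al., 2025) scores every candidate, and DDCM (Ohayon et al., 2025) chooses among Gaussian noises for compression. LNR, its regret expansion and the formula for perturbed directions are due to Anonymous (2027), whose Appendix B.1 is the only earlier proof we know. We keep two ideas from that proof: measuring the score gap in units of $\sigma/\|g\|$, and evaluating the limit by exchanging two independent Gaussian vectors. Our identities (5) are another form of its Lemma B.2. Our contribution is the exact formula (9) and its global bound (11), which replace the reduction to two candidates and all the accompanying error estimates. No result of that paper is assumed.

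**Perturbed maxima and rankings.** Conditioning on the largest of the other coordinates is a standard device. In the analysis of perturbed-leader algorithms, it expresses second derivatives of a smoothed maximum through the noise density (Abernethy et al., 2015; Li & Tewari, 2017). For evolution strategies on convex quadratics, Akimoto et al. (2016) leave Gaussian samples unsorted to preserve their independence. We apply both devices to the regret itself.

**Regret near a decision boundary.** In classification, excess risk often reduces to an integral of a squared error over the decision boundary (Hall et al., 2008). Our limit (13) has this form, with the boundary given by a tie for the best linear score.

## 3 Method

### 3.1 Preliminary: Candidate Selection

We consider one reverse diffusion step, conditionally on the current state, and omit the time index. The transition mean $\mu\in\mathbb R^d$ and the reward proxy $F:\mathbb R^d\to\mathbb R$ are therefore deterministic. The candidates are
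$$
\mu+\sigma\epsilon^{(k)},\qquad \epsilon^{(1)},\dots,\epsilon^{(K)}\overset{\text{iid}}{\sim}\mathcal N(0,I_d).
$$
Exact selection keeps a candidate with the largest value of $F$.

### 3.2 Preliminary: The Linear Rule

Let $g=\nabla F(\mu)\neq0$, $a=\|g\|$, $w=g/a$ and $\Pi=I_d-ww^\top$, where $\|\cdot\|$ is the Euclidean norm. Decompose
$$
\epsilon^{(k)}=z_kw+X_k,\qquad z_k=\langle w,\epsilon^{(k)}\rangle\sim\mathcal N(0,1),\qquad X_k=\Pi\epsilon^{(k)}\sim\mathcal N(0,\Pi).
$$
The $2K$ variables $z_k,X_k$ are independent. LNR keeps the almost surely unique index $J=\arg\max_k z_k$. Its regret is
$$
\Delta=\max_{k\le K}F(\mu+\sigma\epsilon^{(k)})-F(\mu+\sigma\epsilon^{(J)})\ \ge 0. \tag{1}
$$
We set $\Delta=0$ on the null event that two of the $z_k$ coincide. Then $\Delta$ is a symmetric function of the $K$ noises.

## 4 Analysis of the Linear Rule

Throughout, $\phi$ is the standard normal density and $x_+=\max(x,0)$. Put
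$$
M_K=\max_{k\le K}z_k,\qquad c_K=\mathbb EM_K,\qquad \gamma_K=\mathbb EM_K^3-2\,\mathbb EM_K .
$$

### 4.1 The cubic law

With $H=\nabla^2F(\mu)$, define
$$
b=\Pi Hw,\qquad A=\|b\|^2,\qquad B=\|\Pi H\Pi\|_F^2. \tag{2}
$$

**Theorem 4.1** (Cubic regret law; Anonymous, 2027)**.** *Let $F\in C^2(\mathbb R^d)$ satisfy $\|\nabla^2F\|_{\mathrm{op}}\le L$ and $g\ne0$. For fixed $K$ and $d$, as $\sigma\downarrow0$,*
$$
\mathbb E\Delta=\kappa\sigma^3+o(\sigma^3),\qquad \kappa=\frac1{2a}\Big[\gamma_KA+\frac{c_K}2B\Big]. \tag{3}
$$

Appendix A.1 proves the theorem. Its only preparation is the following formula.

### 4.2 Integrating out the winner

For $K\ge2$, let $M=\max_{k<K}z_k$ be the score that the last candidate has to beat.

**Proposition 4.2** (Leave-one-out formula)**.** *If $\Psi$ is a symmetric function of the $K$ noises, and is nonnegative or integrable, then*
$$
\mathbb E\Psi=K\,\mathbb E\int_M^\infty\Psi\big(\epsilon^{(1)},\dots,\epsilon^{(K-1)},\,sw+X_K\big)\,\phi(s)\,ds. \tag{4}
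$$
*In particular,*
$$
K\,\mathbb E[\phi(M)]=c_K,\qquad K\,\mathbb E[M\phi(M)]=\mathbb EM_K^2-1,\qquad K\,\mathbb E[M^2\phi(M)]=\gamma_K. \tag{5}
$$

*Proof.* The $K$ events $\{J=k\}$ contribute equally, so $\mathbb E\Psi=K\,\mathbb E[\Psi\mathbf 1\{z_K>M\}]$. Integrating over the independent variable $z_K$ gives (4).

For (5), take $\Psi=h(M_K)$ with $h(s)=s$, $s^2-1$ and $s^3-2s$. The respective functions $h\phi$ are the derivatives of $-\phi(s)$, $-s\phi(s)$ and $-s^2\phi(s)$. □

Formula (4) displays the exponent in (3). Under the substitution $s=M+\sigma u/a$, the regret contributes a factor $\sigma^2$ and the Jacobian contributes $\sigma/a$.

## 5 Applying the Proof to Other Rewards and Directions

The proof uses the global Hessian bound only to control growth. A small change in the ranking direction, in turn, only changes the second-order term of the reward in rotated coordinates. These two observations give the following extension.

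**Proposition 5.1** (Local smoothness and perturbed directions)**.** *Let $F$ be a Borel function of at most polynomial growth such that*
$$
F(\mu+h)=F(\mu)+\langle g,h\rangle+\tfrac12h^\top Hh+o(\|h\|^2)\qquad(h\to0),
$$
*with $g\neq0$ and $H$ symmetric. Define $a,w,b,A,B$ from $g$ and $H$ as above. Let $w_\sigma$ be deterministic unit vectors with $a(w_\sigma-w)/\sigma\to\psi$. For fixed $K$ and $d$, ranking by $\langle w_\sigma,\epsilon^{(k)}\rangle$ has expected regret $\kappa(\psi)\sigma^3+o(\sigma^3)$, where*
$$
\kappa(\psi)=\frac1{2a}\Big[\gamma_KA-2(\mathbb EM_K^2-1)\langle b,\psi\rangle+c_K\|\psi\|^2+\frac{c_K}2B\Big]. \tag{6}
$$

Appendix A.2 gives the proof. Taking $w_\sigma=w$ yields (3) under weaker hypotheses, which allow $F$ to have kinks or jumps away from $\mu$. Taking $w_\sigma\propto w+(\sigma/a)\psi$ with $\psi\perp w$ recovers Equation (68) of Anonymous (2027), which is obtained there by a second limiting argument.

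## 6 Conclusion

The cubic regret law follows from integrating out the winning score. One formula produces both the factor $\sigma^3$ and the constants $c_K$ and $\gamma_K$, and the Hessian enters through a single Gaussian variance. As in the original theorem, the conclusion concerns one step with $K$ and $d$ fixed. We make no claim about entire trajectories.

## AI USE STATEMENT

This paper was written by an AI model. The arguments are analytic and have not been checked numerically or with a proof assistant.

# Appendix

## A PROOFS

### A.1 PROOF OF THEOREM 4.1: ONE INTEGRAL AND ITS LIMIT

#### A.1.1 SETTING

For $K=1$ we have $\Delta=0$ and $c_1=\gamma_1=0$, so assume $K\ge2$. Taylor's theorem gives
$$
F(\mu+\sigma v)=F(\mu)+\sigma a\langle w,v\rangle+\sigma^2R_\sigma(v), \tag{7}
$$
where $R_\sigma(v)=\int_0^1(1-\theta)\,v^\top\nabla^2F(\mu+\theta\sigma v)\,v\,d\theta$. Since the Hessian is bounded and continuous,
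$$
|R_\sigma(v)|\le C(1+\|v\|)^p,\qquad R_\sigma(v_\sigma)\to Q(v)\quad\text{whenever } v_\sigma\to v\text{ as }\sigma\downarrow0, \tag{8}
$$
with $C=L/2$, $p=2$ and $Q(v)=\frac12v^\top Hv$.

#### A.1.2 THE WINNING MARGIN

*Step 1: an exact formula.* Suppose the last noise is $sw+X_K$, where $s=M+\sigma u/a$ and $u>0$. It is then the linear winner. By (1) and (7), almost surely $\Delta=\sigma^2(D_\sigma(u)-u)_+$, where
$$
D_\sigma(u)=\max_{k<K}\Big\{R_\sigma(\epsilon^{(k)})-\frac a\sigma(M-z_k)\Big\}-R_\sigma(sw+X_K).
$$
Apply (4) to $\Delta$ and change variables from $s$ to $u$. For every $\sigma>0$,
$$
\frac{\mathbb E\Delta}{\sigma^3}=\frac Ka\,\mathbb E\int_0^\infty\big(D_\sigma(u)-u\big)_+\,\phi\Big(M+\frac{\sigma u}a\Big)\,du. \tag{9}
$$

*Step 2: the limit.* Almost surely, exactly one index $I<K$ has $z_I=M$. Fix the noises and $u$, and let $\sigma\downarrow0$. Then $s\to M$, and every term with $k\ne I$ in the maximum tends to $-\infty$. By (8),
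$$
D_\sigma(u)\longrightarrow W:=Q(Mw+X_I)-Q(Mw+X_K). \tag{10}
$$

To dominate the integrand of (9), put
$$
S=1+C(1+\|X_K\|)^p+C\sum_{k<K}(1+\|\epsilon^{(k)}\|)^p .
$$
This variable has finite moments and depends on neither $u$ nor $\sigma$. We have $M-z_k\ge0$ for $k<K$, and $1+\|sw+X_K\|\le(1+|s|)(1+\|X_K\|)$. Hence (8) gives
$$
1+D_\sigma(u)\le S(1+|s|)^p .
$$
Wherever the integrand is nonzero, both $1+u$ and $D_\sigma(u)-u$ lie between $0$ and $1+D_\sigma(u)$. Therefore
$$
\big(D_\sigma(u)-u\big)_+\,\phi(s)\ \le\ \frac{S^3}{(1+u)^2}\,\sup_{x\in\mathbb R}\,(1+|x|)^{3p}\phi(x). \tag{11}
$$
The right side does not depend on $\sigma$ and is integrable with respect to $\mathbb P\otimes du$. Dominated convergence in (9) gives
$$
\lim_{\sigma\downarrow0}\frac{\mathbb E\Delta}{\sigma^3}=\frac Ka\,\mathbb E\Big[\phi(M)\int_0^\infty(W-u)_+\,du\Big]=\frac K{2a}\,\mathbb E\big[\phi(M)\,(W_+)^2\big]. \tag{12}
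$$

*Step 3: the constant.* Let $V(m)=\operatorname{Var}Q(mw+X)$ for $X\sim\mathcal N(0,\Pi)$. Condition on $z_1,\dots,z_{K-1}$. This fixes $M$ and $I$, and leaves $X_I$ and $X_K$ independent with law $\mathcal N(0,\Pi)$. Thus $W$ is conditionally a difference of two independent copies of one variable. It is symmetric with second moment $2V(M)$, so $(W_+)^2$ has conditional mean $V(M)$. Equation (12) becomes
$$
\lim_{\sigma\downarrow0}\frac{\mathbb E\Delta}{\sigma^3}=\frac K{2a}\,\mathbb E\big[\phi(M)\,V(M)\big]. \tag{13}
$$

Choose an orthonormal basis of $w^\perp$ that diagonalizes $\Pi H\Pi$, with eigenvalues $\lambda_i$. In this basis $X$ has independent standard normal coordinates $\xi_i$, and
$$
Q(mw+X)=\tfrac12m^2\,w^\top Hw+\sum_{i=1}^{d-1}\big(m\,b_i\xi_i+\tfrac12\lambda_i\xi_i^2\big).
$$
Since $\operatorname{Var}(\xi_i^2)=2$ and $\operatorname{Cov}(\xi_i,\xi_i^2)=0$,
$$
V(m)=\sum_{i=1}^{d-1}\big(m^2b_i^2+\tfrac12\lambda_i^2\big)=m^2A+\tfrac12B. \tag{14}
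$$
Substituting (14) into (13) and using (5) gives the limit $\frac1{2a}\big[\gamma_KA+\frac{c_K}2B\big]$. This proves Theorem 4.1. □

### A.2 PROOF OF PROPOSITION 5.1: CHANGING THE REMAINDER

For $K=1$, both the regret and (6) vanish, so let $K\ge2$. The derivation of (13) used only the representation (7) of the candidate values and the two properties (8), for small $\sigma$. We verify these in the new setting.

*Step 1: weaker smoothness.* Let $\rho(h)=F(\mu+h)-F(\mu)-\langle g,h\rangle$, so that (7) holds with $R_\sigma(v)=\sigma^{-2}\rho(\sigma v)$. The assumed expansion gives the convergence in (8), with $Q(v)=\frac12v^\top Hv$. It also gives $|\rho(h)|\le C_0\|h\|^2$ on a ball about $0$, for some $C_0$. Outside that ball, polynomial growth gives $|\rho(h)|\le C_0\|h\|^p$ for some $p\ge2$, after enlarging $C_0$. For $\sigma\le1$ we obtain
$$
|R_\sigma(v)|\le C_0(\|v\|^2+\|v\|^p)\le2C_0(1+\|v\|)^p,
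$$
which is the bound in (8).

*Step 2: rotating the noises.* Put $\psi_\sigma=a(w_\sigma-w)/\sigma$. Since $\langle\psi_\sigma,w_\sigma+w\rangle=0$ and $w_\sigma\to w$, the limit $\psi$ is orthogonal to $w$. For small $\sigma$, let $O_\sigma$ be the rotation in the plane of $w$ and $w_\sigma$ that takes $w$ to $w_\sigma$, or the identity if they coincide. Then $O_\sigma\to I_d$.

Replacing each $\epsilon^{(k)}$ by $O_\sigma\epsilon^{(k)}$ preserves the joint law and turns the ranking scores into $\langle w,\epsilon^{(k)}\rangle$. Because $g=aw_\sigma-\sigma\psi_\sigma$, the candidate values become
$$
F(\mu+\sigma O_\sigma v)=F(\mu)+\sigma a\langle w,v\rangle+\sigma^2\big[R_\sigma(O_\sigma v)-\langle\psi_\sigma,O_\sigma v\rangle\big].
$$
This has the form (7). For small $\sigma$, the bracket satisfies (8) with a larger $C$ and with limit $Q(v)-\langle\psi,v\rangle$. Hence (13) applies. In the calculation of (14), $mb_i$ is replaced by $mb_i-\psi_i$, so
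$$
V(m)=\|mb-\psi\|^2+\tfrac12B .
$$
Expanding the square and applying the three identities (5) gives (6). □
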